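# A short proof of the turnpike-based error estimate for discounted nonlinear model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear Model Predictive Control (NMPC) approximates an infinite horizon optimal control problem by a sequence of finite horizon problems. For discounted problems, Grüne, Semmler and Stieler (2015) bounded the resulting loss of payoff on a set of states which the NMPC solution does not leave. They assume a turnpike property, uniform convergence of the infinite horizon optimal trajectories, uniform continuity of the optimal value functions at the turnpike and a bounded infinite horizon optimal value function. This paper gives a short proof of their theorem, consisting of one chain of inequalities and a telescoping sum. Under the same assumptions, the proof reduces their error bound for all sufficiently large horizons $N$ by the factor $\beta^{\lceil N/2\rceil-1}$, where $\beta$ is the discount factor.

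## 1. Introduction

Dynamic decision problems on an infinite horizon can rarely be solved in closed form. In Nonlinear Model Predictive Control (NMPC), also called receding horizon control or rolling planning, one optimizes over $N$ periods, carries out the first decision and plans again. The question is how much payoff is lost in this way.

For discounted problems with bounded payoffs the loss is of order at most $\beta^N$, see, e.g., Hernández-Lerma and Lasserre (1990). This says little when the discount factor $\beta$ is close to 1. Grüne et al. (2015, Theorem 3.4) therefore derived an estimate in terms of the distance of the optimal trajectories from an optimal equilibrium, the turnpike. Their proof expands the finite and infinite horizon optimal values around the turnpike, shows that the payoffs of the initial pieces of the two optimal trajectories nearly agree, and combines these facts at the current state and at its successor. The same scheme has since been used for undiscounted problems in Grüne (2016), for time-varying problems in Grüne and Pirkelmann (2017) and for stochastic problems in Schießl et al. (2024, Lemmas 14–16 and Theorem 17).

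The purpose of this paper is to show that most of this scheme can be omitted. The optimal value at the successor state only has to be bounded from below. For this any admissible control will do, and the rest of the plan just computed is a good one. Hence no optimal trajectory starting at the successor needs to be examined, and the expansions and their remainder terms disappear. We obtain the full theorem of Grüne et al. (2015), under its own turnpike, stability, continuity and boundedness assumptions, with a smaller error bound.

The tools are known. Cutting two optimal trajectories at a time when both are near the turnpike and comparing their initial pieces is the idea of Lemma 3.3 in Grüne et al. (2015), from whose proof we retain one inequality. Bounding and then summing the losses of single decisions is standard in approximate dynamic programming, see Singh and Yee (1994) and Kakade and Langford (2002). Our chain of inequalities is a pointwise form of the argument for the multistep lookahead bound in Bertsekas (2019), with the supremum norm replaced by values at two states. Li et al. (2022, Proposition 13) give a related pointwise bound under a decrease condition on a terminal cost, which is not imposed here. The insight that differences of values between states, rather than the values themselves, govern the quality of finite horizon decisions appears for Markov decision processes in Morton and Wecker (1977), cf. also Alden and Smith (1992). What this paper adds is the observation that these ideas give the turnpike estimate directly. None of the cited results is used in the proof.

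Section 2 fixes the setting. Section 3 contains the assumptions, the proof and a comparison with the original argument, and Section 4 concludes.

## 2. Nonlinear model predictive control

This section recalls the discrete time setting of Grüne et al. (2015).

### 2.1. Problem formulation

Consider the control system

$$x(k+1)=f(x(k),u(k)),\qquad x(0)=x\in\mathbb R^n, \tag{2.1}$$

whose solution is denoted by $x_u(k,x)$. The controls may be subject to constraints $u(k)\in U(x(k))$, and all control sequences below are understood to be admissible. Given a payoff function $g$, a discount factor $\beta\in(0,1)$ and a horizon $N\in\mathbb N\cup\{\infty\}$, let

$$J_N(x,u):=\sum_{k=0}^{N-1}\beta^k g(x_u(k,x),u(k)),\qquad V_N(x):=\max_u J_N(x,u), \tag{2.2}$$

and put $J_0:=V_0:=0$. As in Grüne et al. (2015), these problems are taken to be well posed, with finite maxima which are attained. We write $u_N^*$ for a maximizer belonging to the initial value $x$. If there are several, any of them may be chosen.

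### 2.2. The NMPC closed loop

For a finite horizon $N$, NMPC applies the feedback $\mu_N(x):=u_N^*(0)$. The *closed loop* trajectory is given by

$$x_{\mu_N}(0,x)=x,\qquad x_{\mu_N}(k+1,x)=f\big(x_{\mu_N}(k,x),\mu_N(x_{\mu_N}(k,x))\big).$$

The analysis takes place on a set $X\subseteq\mathbb R^n$, and closed loop trajectories starting in $X$ are understood to remain in $X$. This convention is implicit in Grüne et al. (2015), where the assumptions on $X$ are applied at every closed loop state.

## 3. Convergence analysis

We want to compare $V_\infty(x)$ with the closed loop payoff

$$J_\infty^{cl}(x,\mu_N):=\sum_{k=0}^\infty\beta^k g\big(x_{\mu_N}(k,x),\mu_N(x_{\mu_N}(k,x))\big).$$

The only general fact needed is the dynamic programming principle. For $M\in\mathbb N\cup\{\infty\}$, every integer $0\le K\le M$ and every control sequence $u$ it reads

$$V_M(x)\ge J_K(x,u)+\beta^K V_{M-K}(x_u(K,x)),\qquad\text{with equality for }u=u_M^*, \tag{3.3}$$

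where $\infty-K=\infty$. Indeed, the right-hand side is the payoff from using $u$ for $K$ periods and continuing optimally. It is thus at most $V_M(x)$, and for $u=u_M^*$ it is at least $J_M(x,u_M^*)=V_M(x)$.

### 3.1. The error estimate

Let $\mathcal K_\infty$ be the set of continuous, strictly increasing and unbounded functions $\mathbb R_0^+\to\mathbb R_0^+$ vanishing at $0$. Let $\mathcal L$ be the set of continuous functions $\mathbb R_0^+\to\mathbb R_0^+$ which decrease strictly to $0$.

**Assumption 3.1.** There is a point $x^\star\in X$ for which the following hold.

(i) *Stability.* For some $\rho\in\mathcal L$, the infinite horizon optimal trajectories obey

$$\|x_{u_\infty^*}(k,x)-x^\star\|\le\rho(k)\qquad\text{for all }x\in X,\ k\in\mathbb N.$$

(ii) *Turnpike property.* To every $c\in(0,1)$ belongs a function $\sigma_c\in\mathcal L$ such that, for $x\in X$ and $N\in\mathbb N$, every optimal trajectory with horizon $N$ obeys

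$$\|x_{u_N^*}(k,x)-x^\star\|\le\sigma_c(N)$$

for at least $cN$ indices $k\in\{0,\dots,N\}$.

(iii) *Continuity.* For some $\varepsilon>0$ and $\alpha\in\mathcal K_\infty$,

$$|V_M(x)-V_M(x^\star)|\le\alpha(\|x-x^\star\|)\qquad\text{whenever }\|x-x^\star\|<\varepsilon,\ M\in\mathbb N\cup\{\infty\}.$$

This is Assumption 3.1 of Grüne et al. (2015), without the requirement that $x^\star$ be an optimal equilibrium, which will not be needed.

Writing $x^+:=f(x,\mu_N(x))$, we measure the loss caused by a single NMPC decision by

$$r_N(x):=V_\infty(x)-g(x,\mu_N(x))-\beta V_\infty(x^+).$$

For given $c\in(0,1)$ put $K_N:=\lceil cN\rceil-1$. All sufficiently large $N$ satisfy

$$K_N\ge1,\qquad\rho(K_N)<\varepsilon,\qquad\sigma_c(N)<\varepsilon. \tag{3.4}$$

**Lemma 3.2.** *Let Assumption 3.1 hold and let $c\in(0,1)$ and $N\in\mathbb N$ satisfy (3.4). Then for all $x\in X$*

$$0\le r_N(x)\le\eta_c(N):=2\beta^{K_N}\big(\alpha(\rho(K_N))+\alpha(\sigma_c(N))\big).$$

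**Proof.** The lower bound is (3.3) with $M=\infty$ and $K=1$.

For the upper bound, let $K$ be the largest of the indices in Assumption 3.1 (ii). There are at least $\lceil cN\rceil$ of them, so $1\le K_N\le K\le N$. By (ii) and (i), the states

$$y:=x_{u_N^*}(K,x)\qquad\text{and}\qquad z:=x_{u_\infty^*}(K,x)$$

satisfy $\|y-x^\star\|\le\sigma_c(N)<\varepsilon$ and $\|z-x^\star\|\le\rho(K_N)<\varepsilon$. Hence (iii), the triangle inequality and $\beta^K\le\beta^{K_N}$ give

$$\beta^K|V_M(y)-V_M(z)|\le\eta_c(N)/2\qquad\text{for all }M\in\mathbb N_0\cup\{\infty\}, \tag{3.5}$$

the case $M=0$ being trivial. Now we apply (3.3) four times:

$$
\begin{aligned}
g(x,\mu_N(x))+\beta V_\infty(x^+)
&\ge J_K(x,u_N^*)+\beta^KV_\infty(y)\\
&=V_N(x)-\beta^KV_{N-K}(y)+\beta^KV_\infty(y)\\
&\ge J_K(x,u_\infty^*)+\beta^K\big(V_{N-K}(z)-V_{N-K}(y)\big)+\beta^KV_\infty(y)\\
&=V_\infty(x)+\beta^K\big(V_{N-K}(z)-V_{N-K}(y)\big)+\beta^K\big(V_\infty(y)-V_\infty(z)\big).
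\end{aligned}\tag{3.6}
$$

The first line is (3.3) for $V_\infty(x^+)$ and the $K-1$ controls $u_N^*(1),\dots,u_N^*(K-1)$, which lead from $x^+$ to $y$. The second and third lines are (3.3) for $V_N(x)$, with $u_N^*$ and $u_\infty^*$, respectively. The fourth is (3.3) for $V_\infty(x)$ with $u_\infty^*$. By (3.5), the last expression is at least $V_\infty(x)-\eta_c(N)$. $\square$

**Theorem 3.3.** *Let Assumption 3.1 hold and let $V_\infty$ be bounded on the set $X$ from Section 2.2. If $c\in(0,1)$ and $N\in\mathbb N$ satisfy (3.4), then for all $x\in X$ the series $J_\infty^{cl}(x,\mu_N)$ converges and*

$$0\le V_\infty(x)-J_\infty^{cl}(x,\mu_N)\le\frac{\eta_c(N)}{1-\beta}. \tag{3.7}$$

*In particular, for all sufficiently large $N$ and all $x\in X$,*

$$|J_\infty^{cl}(x,\mu_N)-V_\infty(x)|\le\beta^{\lceil N/2\rceil-1}\,\frac{\delta(N)}{1-\beta}\le\frac{\delta(N)}{1-\beta}, \tag{3.8}$$

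*where*

$$\delta(N)=(2+2\beta)\,\alpha(\rho(\lceil N/2\rceil-2))+2\alpha(\sigma_{1/2}(N-1)).$$

**Proof.** Abbreviate $x_k:=x_{\mu_N}(k,x)\in X$. Multiplying the definition of $r_N(x_k)$ by $\beta^k$ and summing over $k<T$ gives

$$\sum_{k=0}^{T-1}\beta^kg(x_k,\mu_N(x_k))=V_\infty(x)-\beta^TV_\infty(x_T)-\sum_{k=0}^{T-1}\beta^kr_N(x_k).$$

As $T\to\infty$, the term $\beta^TV_\infty(x_T)$ vanishes because $V_\infty$ is bounded on $X$. By Lemma 3.2, the last sum converges to a number between $0$ and $\eta_c(N)/(1-\beta)$. This shows convergence and (3.7).

For (3.8) take $c=1/2$. Since $\alpha\circ\rho$ and $\alpha\circ\sigma_{1/2}$ are decreasing and $2\le2+2\beta$, we have $\eta_{1/2}(N)\le\beta^{\lceil N/2\rceil-1}\delta(N)$. $\square$

The outer inequality in (3.8) is Theorem 3.4 of Grüne et al. (2015). The additional factor $\beta^{\lceil N/2\rceil-1}$ shows that the gains from discounting and from the turnpike property multiply.

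### 3.2. The case of small discount factors

Grüne et al. (2015, Section 3.1) treat small discount factors by a separate computation. Their estimate also follows from (3.6), since this chain holds for any $K\in\{1,\dots,N\}$ and does not use Assumption 3.1. Suppose that $|V_\infty|\le C$ on $X$ and that the finite and infinite horizon optimal trajectories starting in $X$ stay in $X$. Choosing $K=N$ and recalling $V_0=0$, we get

$$0\le r_N(x)\le\beta^N\big(V_\infty(z)-V_\infty(y)\big)\le2C\beta^N.$$

The summation in the proof of Theorem 3.3 then gives $|J_\infty^{cl}(x,\mu_N)-V_\infty(x)|\le2C\beta^N/(1-\beta)$.

### 3.3. The role of the turnpike property

The original proof starts from the identity $g(x,\mu_N(x))=V_N(x)-\beta V_{N-1}(x^+)$ and converts its right-hand side into $V_\infty(x)-\beta V_\infty(x^+)$. To this end it follows four optimal trajectories, two from $x$ and two from $x^+$, and needs a turnpike time which suits both the horizon $N$ at $x$ and the horizon $N-1$ at $x^+$. At each of the two states it uses two expansions of value functions and a two-sided comparison of initial pieces. The errors are recorded in six kinds of remainder terms.

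The first line of (3.6) replaces the whole analysis at $x^+$, and only a one-sided comparison remains at $x$. Assumption 3.1 enters once, to provide a single time $K$ at which (3.5) holds for the two optimal trajectories starting in $x$.

## 4. Conclusion

We have given a direct proof of the NMPC error estimate of Grüne et al. (2015). The dynamic programming principle bounds the loss of one decision by differences of optimal values at two states. Under Assumption 3.1 both states lie near the turnpike, so these differences are small. If $V_\infty$ is bounded on $X$, summing the losses along the closed loop yields the estimate, improved by the factor $\beta^{\lceil N/2\rceil-1}$.

## References

Alden, J.M., Smith, R.L., 1992. Rolling horizon procedures in nonhomogeneous Markov decision processes. Oper. Res. 40, S183–S194.

Bertsekas, D.P., 2019. Reinforcement Learning and Optimal Control. Athena Scientific, Belmont, MA.

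Grüne, L., 2016. Approximation properties of receding horizon optimal control. Jahresber. Dtsch. Math.-Ver. 118 (1), 3–37.

Grüne, L., Pirkelmann, S., 2017. Closed-loop performance analysis for economic model predictive control of time-varying systems. In: Proceedings of the 56th IEEE Conference on Decision and Control, Melbourne, Australia, pp. 5563–5569.

Grüne, L., Semmler, W., Stieler, M., 2015. Using nonlinear model predictive control for dynamic decision problems in economics. J. Econ. Dyn. Control 60, 112–133.

Hernández-Lerma, O., Lasserre, J.B., 1990. Error bounds for rolling horizon policies in discrete-time Markov control processes. IEEE Trans. Autom. Control 35 (10), 1118–1124.

Kakade, S., Langford, J., 2002. Approximately optimal approximate reinforcement learning. In: Proceedings of the 19th International Conference on Machine Learning, pp. 267–274.

Li, Y., Karapetyan, A., Lygeros, J., Johansson, K.H., Mårtensson, J., 2022. Performance bounds of model predictive control for unconstrained and constrained linear quadratic problems and beyond. arXiv:2211.06187.

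Morton, T.E., Wecker, W.E., 1977. Discounting, ergodicity and convergence for Markov decision processes. Manag. Sci. 23 (8), 890–900.

Schießl, J., Ou, R., Faulwasser, T., Baumann, M.H., Grüne, L., 2024. Near-optimal performance of stochastic economic MPC. arXiv:2403.15159.

Singh, S.P., Yee, R.C., 1994. An upper bound on the loss from approximate optimal-value functions. Mach. Learn. 16, 227–233.
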